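# Fisher's exact test for class-dependent transitions in the sequential naïve Bayes model

Claude

*Autonomous unpublished manuscript*

The sequential naïve Bayes method of Ren, Wang and Wang (2020) models the pitches of each music genre by a Markov chain, and selects the pitch pairs whose transition probabilities differ between genres. The evidence about one pair is a contingency table. Its row totals are random and depend on the outcomes being counted, so the usual justification of Fisher's exact test does not apply. We prove that the one-sided test is nevertheless valid, with no correction, for any number of independent scores of fixed lengths and whatever the other transition probabilities are. This follows from a theorem on two independent Bernoulli samples: the test keeps its level whenever each sample is stopped on leaving a downward closed set of counts. Over this class of sampling plans, the conditional test of the hypothesis that the odds ratio is at most $\psi$ is valid if and only if $\psi\ge1$. We obtain a selection rule with finite-sample familywise error control. We also show that the person-time test for two exponential rates is valid under arbitrary fixed censoring times.

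**Keywords and phrases:** Fisher's exact test, Markov chain, Monotone sampling plan, Odds ratio, Sequential naïve Bayes.

## 1. INTRODUCTION

Music genres differ in how one pitch follows another. The sequential naïve Bayes (SNB) method of [15] uses this fact by fitting a Markov chain to each genre. A piano has thousands of pitch pairs, so the method retains only those that a BIC-type criterion declares class-dependent. The criterion is consistent as the number of scores grows, but it gives no guarantee for the data at hand. For example, with 200 scores, the overfitting rate in Table 1 of [15] stays between 0.36 and 0.39 while the length of the scores doubles.

For two genres, the evidence about a pair $(x_1,x_2)$ is a $2\times2$ table. It records how often $x_1$ is followed by $x_2$, and how often by another pitch, in each genre. This suggests a simple question: may one apply Fisher's exact test [7] to this table?

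The standard argument does not say so. Each outcome affects how soon the melody returns to $x_1$, and hence how many further trials are observed. It does so differently in the two genres, because the null hypothesis ties one entry of the two transition matrices and leaves the others free. Given its margins, the table need not be hypergeometric. It can even be deterministic; see Section 3.1.

Three kinds of methods are available for such data.

- Chi-square tests for transition counts go back to [1], and are asymptotic.
- Exact conditional tests for Markov chains [16, 2] concern the structure of a chain as a whole.
- Finite-sample bounds without mixing assumptions protect against every way in which the number of visits could depend on the data. They use peeling [8, 12] or confidence sequences [13], and their thresholds carry an iterated logarithm of the sample size.

For two binomial samples, valid fixed-size procedures are reviewed in [6], and exact tests can be calibrated to a known group sequential design [10]. In the SNB model, however, the design is determined by the unknown chains. The closest result known to us is [5], which proves that a chi-square interval for a single exponential mean is conservative under hybrid censoring. That problem has no nuisance parameter. We have found no earlier proof that Fisher's test is valid when two samples are stopped by different, unknown, outcome-dependent rules.

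In this work, we answer the question affirmatively. We first study two independent samples whose continuation regions are downward closed. We bound the null rejection probability by a weighted average of Fisher $p$-values, taken along the boundary of the rejection region. The argument extends to null odds ratios above one, and we prove that the conclusion is false for every null odds ratio below one. We then show that independent Markov chains of fixed lengths generate randomized plans of this type. Thus the $p$-value for a pitch pair can be computed exactly as for independent binomial samples. No stationarity, mixing or positivity condition is needed.

Section 2 states the main results. Section 3 gives two examples, and Section 4 lists some open questions. The proofs of the theorems are in the appendices.

## 2. THE METHODOLOGY

### 2.1 Model and notations

We observe $n$ independent scores. Score $i$ has a label $Y_i\in\{1,\dots,K\}$ and a pitch sequence $X_{i1},\dots,X_{iT_i}$ in a set of $M_1$ pitches. We condition on the labels and treat the lengths $T_i$ as fixed. In the SNB model, the pitch sequence of a score in class $k$ is a time-homogeneous Markov chain with transition probabilities $\omega_{x_1x_2,k}$. The beats are independent of the pitches and play no role here. Let $\mathcal C_0$ be the set of pairs $(x_1,x_2)$ for which $\omega_{x_1x_2,k}$ is not constant in $k$.

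Fix a pair $(x_1,x_2)$. Each time $t<T_i$ with $X_{it}=x_1$ is a *trial*. It is a *success* if $X_{i,t+1}=x_2$, and a *failure* otherwise. Two groups of scores give a table $\mathbf t=(s_1,f_1;s_2,f_2)$ of successes and failures, with row totals $n_k=s_k+f_k$.

For $\psi>0$, let $V$ be an integer-valued variable with
$$
P(V=v)\propto\frac{\psi^{v}}{(s_1+v)!\,(f_1-v)!\,(s_2-v)!\,(f_2+v)!},\tag{2.1}
$$
where $1/j!=0$ for $j<0$. Define $Q_\psi(\mathbf t)=P(V\ge0)$. Equivalently,
$$
Q_\psi(\mathbf t)=P(A_1\ge s_1\mid A_1+A_2=s_1+s_2),\tag{2.2}
$$
where $A_k\sim\mathrm{Bin}(n_k,p_k)$ are independent and the odds ratio $p_1(1-p_2)/\{p_2(1-p_1)\}$ equals $\psi$. Thus $Q_1$ is Fisher's one-sided $p$-value, and $Q_\psi$ is the $p$-value behind Cornfield's confidence limits [3]. The null hypothesis is
$$
H_\psi:\quad p_1(1-p_2)\le\psi\,p_2(1-p_1).
$$
In particular, $H_1$ states that $p_1\le p_2$.

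### 2.2 Monotone sampling plans

Following [9], we view a sequence of Bernoulli trials as a lattice walk. It starts at $(0,0)$ and records the numbers $(s,f)$ of successes and failures. A set $\mathcal D\subset\{0,1,\dots\}^2$ is a *monotone plan* if $(s,f)\in\mathcal D$, $0\le s'\le s$ and $0\le f'\le f$ imply $(s',f')\in\mathcal D$. Sampling stops at the first point of the walk outside $\mathcal D$, called the *exit point*. We require that this happens almost surely.

Examples include fixed-size sampling, inverse sampling of successes or of failures, and curtailed sampling. Another example is sampling until a budget is spent, when successes and failures have different positive costs.

**Theorem 2.1.** *Let two independent Bernoulli sequences, with success probabilities $p_1$ and $p_2$, be stopped by monotone plans $\mathcal D_1$ and $\mathcal D_2$. Let $\mathbf t$ be the table of their exit points. If $\psi\ge1$ and $H_\psi$ holds, then*
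$$
P\{Q_\psi(\mathbf t)\le\alpha\}\le\alpha\qquad\text{for every }\alpha\in(0,1).
$$

The plans may differ, and the analyst need not know them. Exchanging the rows gives the test in the opposite direction. Consequently, twice the smaller one-sided Fisher $p$-value is valid for testing $p_1=p_2$.

For fixed sample sizes, the conditional argument treats all values of $\psi$ alike. The next theorem shows that monotone plans do not.

**Theorem 2.2.** *For every $\psi\in(0,1)$ and $\alpha\in(0,1)$, there exist monotone plans, and probabilities $p_1,p_2\in(0,1)$ with odds ratio $\psi$, such that $P\{Q_\psi(\mathbf t)\le\alpha\}>\alpha$.*

The proofs are given in Appendices A and B. To interpret the two theorems, let $\psi_L=\sup\{\psi:Q_\psi(\mathbf t)\le\alpha\}$ be Cornfield's lower limit, with $\sup\varnothing=0$. Since $Q_\psi$ is nondecreasing in $\psi$, the probability that $\psi_L$ exceeds both one and the true odds ratio is at most $\alpha$. A lower limit below one has no such guarantee.

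### 2.3 Testing a pitch pair

We now return to music scores. The following theorem allows more than the SNB model, since the scores within a group may follow different chains.

**Theorem 2.3.** *Consider two disjoint groups of independent scores with fixed lengths. Each pitch sequence is a time-homogeneous finite Markov chain with its own initial distribution and transition matrix. Assume that the $(x_1,x_2)$ entry equals $p_1$ throughout the first group and $p_2$ throughout the second. Let $\mathbf t$ be the table of this pair. If $\psi\ge1$ and $H_\psi$ holds, then $P\{Q_\psi(\mathbf t)\le\alpha\}\le\alpha$ for every $\alpha\in(0,1)$.*

The reason is that every trial, whatever its outcome, uses up part of a score. Appendix C turns this observation into a randomized monotone plan for each group.

### 2.4 Selecting the pitch pairs

For each pair and each class $k$, form the table that compares class $k$ with all other classes pooled. Compute Fisher's $p$-value in both directions. Let $\widehat{\mathcal C}_\alpha$ contain the pairs for which at least one of these $2K$ values is at most $\alpha/(2KM_1^2)$. Write $L=\min_k\sum_{i:Y_i=k}(T_i-1)$.

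**Theorem 2.4.** *(a) For every SNB model, all labels and all lengths, $P(\widehat{\mathcal C}_\alpha\subset\mathcal C_0)\ge1-\alpha$.*

*(b) Fix an SNB model whose initial and transition probabilities for pitch are all positive. If $\alpha\to0$ and $\log(1/\alpha)=o(L)$, then $P(\widehat{\mathcal C}_\alpha=\mathcal C_0)\to1$.*

Part (b) does not require $n$ to grow: one long score per genre is enough. The proof is in Appendix D.

## 3. TWO EXAMPLES

### 3.1 A table determined by its margins

Take three pitches and one score in each of two classes, both starting at $x_1$.

- In class 1, the chain moves from $x_1$ to an absorbing pitch $x_2$ with probability $p_1$, and otherwise stays at $x_1$.
- In class 2, it moves from $x_1$ to $x_2$ with probability $p_2$ and then returns to $x_1$. Otherwise it moves to an absorbing pitch $x_3$.

Let $p_1,p_2\in(0,1)$ and let the lengths tend to infinity. The table becomes $(1,n_1-1;n_2-1,1)$, where $n_1$ and $n_2$ are independent geometric variables with parameters $p_1$ and $1-p_2$. The row totals determine the table, so conditioning on them leaves no randomness. Fisher's test is valid all the same, by Theorem 2.3.

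This example also shows that the failure for $\psi<1$ occurs for Markov chains, and can be large. By (2.2),
$$
Q_\psi=1-\Big\{\sum_{j\ge0}\binom{n_1}{j}\binom{n_2}{j}\psi^j\Big\}^{-1}\le1-e^{-\psi n_1n_2}\le\psi n_1n_2 .
$$
Take $p_1=1-p_2=\varepsilon$, so that the true odds ratio is $\psi=\varepsilon^2/(1-\varepsilon)^2$. As $\varepsilon\to0$, $\psi n_1n_2$ converges in law to a product $E_1E_2$ of independent standard exponential variables. The lower limit of the rejection probability is therefore at least
$$
P(E_1E_2\le\alpha)\ge\int_\alpha^1e^{-x}(1-e^{-\alpha/x})\,dx\ge\frac{\alpha}{2e}\log\frac1\alpha .
$$
Hence no constant multiple of $\alpha$ bounds the error uniformly. At $\alpha=0.025$, $P(E_1E_2\le\alpha)$ is about $0.09$.

### 3.2 Censored lifetimes

Two incidence rates are commonly compared by a binomial test given the total number of events [14]; see also [4]. The test is derived for Poisson counts with fixed exposures. It is also applied when each subject leaves the study at the first event, which makes the exposures random. Theorem 2.3 justifies this practice for exponential lifetimes, and here every null ratio is allowed.

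**Corollary 3.1.** *Consider two nonempty groups of independent exponential lifetimes with rates $\lambda_1$ and $\lambda_2$. Each lifetime is censored at its own fixed time in $(0,\infty)$. Let $d_k$ be the number of events and $W_k$ the total time at risk in group $k$. For $\theta>0$, let $Q$ be the probability that a binomial variable with parameters $d_1+d_2$ and $\theta W_1/(\theta W_1+W_2)$ is at least $d_1$. If $\lambda_1\le\theta\lambda_2$, then $P(Q\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.*

*Proof.* Divide time into steps of length $h/\theta$ in group 1 and $h$ in group 2, rounding the censoring times up. Each subject becomes a two-state chain of fixed length. The event probabilities per step satisfy $1-e^{-\lambda_1h/\theta}\le1-e^{-\lambda_2h}$, so Theorem 2.3 applies to the resulting table $\mathbf t_h$ with $\psi=1$.

As $h\to0$, almost surely $s_k=d_k$ eventually, $hn_1\to\theta W_1$ and $hn_2\to W_2$. Thus $Q_1(\mathbf t_h)\to Q$. Fatou's lemma gives $P(Q<\alpha')\le\alpha'$ for every $\alpha'\in(0,1)$. Now let $\alpha'\downarrow\alpha$. ∎

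Applying the corollary in both directions shows that the associated equal-tailed interval for $\lambda_1/\lambda_2$ has at least its nominal coverage.

## 4. CONCLUDING REMARKS

We have shown that the one-sided Fisher test needs no correction under independent monotone plans, and hence none for a single transition of independent Markov chains with fixed lengths. We have also determined exactly which null odds ratios share this property.

Three questions remain open here. First, for $K\ge3$ we combine two-group comparisons by Bonferroni's inequality, and an omnibus test with the same validity would be preferable. Second, our two-sided test doubles the smaller tail, and we make no claim for other two-sided versions. Third, the proof uses the Markov property of the pitch sequence itself. It does not cover models in which pitch transitions depend on the beats.

## APPENDIX A. PROOF OF THEOREM 2.1

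Write $(s,f)\preceq(s',f')$ if $s\le s'$ and $f\ge f'$. We abbreviate $Q_\psi$ to $Q$.

**(Step 1. Monotonicity)** Let $\mathbf t'$ be obtained from $\mathbf t$ by lowering one positive entry by one. This multiplies the weights in (2.1) by $\ell(v)=s_1+v$, $f_1-v$, $s_2-v$ or $f_2+v$, according to the entry. Therefore
$$
Q(\mathbf t')-Q(\mathbf t)=\pm\frac{\operatorname{cov}\{V,I(V\ge0)\}}{E\,\ell(V)},\tag{A.1}
$$
with the plus sign for $s_1$ and $f_2$, and the minus sign for $f_1$ and $s_2$. The covariance is nonnegative. So, in the order $\preceq$, $Q$ is nonincreasing in the first row and nondecreasing in the second.

**(Step 2. A chain of tables)** We may assume that both plans are finite. Otherwise, intersect them with $\{s+f<j\}$ and let $j\to\infty$. The rejection probability is then a polynomial in $(p_1,p_2)$, so we may also assume $p_1,p_2\in(0,1)$.

The possible exit points of a monotone plan are totally ordered by $\preceq$. Indeed, suppose that two of them satisfy $s<s'$ and $f<f'$. The point visited just before $(s',f')$ lies in the plan and is coordinatewise at least $(s,f)$. Then $(s,f)$ lies in the plan, a contradiction.

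Let $\mathcal R$ be the set of pairs $(z_1,z_2)$ of possible exit points with $Q\le\alpha$. We may assume that it is nonempty. Call $(z_1,z_2)\in\mathcal R$ *extreme* if no other $(z_1',z_2')\in\mathcal R$ has $z_1'\preceq z_1$ and $z_2'\succeq z_2$. By the total ordering, the extreme pairs can be listed so that both rows increase.

We connect them by elementary moves. An *addition* to sample $k$ raises $s_k$ by one, and a *removal* from sample $k$ lowers $f_k$ by one. Between consecutive extreme pairs, first move row 1 to its new value and then move row 2. Precede the first extreme pair by infinitely many removals from sample 2. Follow the last by infinitely many additions to sample 1. This gives tables $\mathbf t_r$, $r\in\mathbb Z$. By Step 1, all of them satisfy $Q(\mathbf t_r)\le\alpha$.

Let $\xi_{k1},\xi_{k2},\dots$ be the infinite Bernoulli sequence of sample $k$. With $s_k(r)$ and $n_k(r)$ read from $\mathbf t_r$, define
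$$
D_k(r)=s_k(r)-\sum_{j=1}^{n_k(r)}\xi_{kj},\qquad D(r)=D_1(r)+D_2(r).
$$
We say that $\mathbf t_r$ *counts* the trials appearing in these sums. Set
$$
\mathcal E=\{D_1(r)\le0\le D_2(r)\text{ for some }r\}.
$$

Rejection implies $\mathcal E$. To see this, let the exit points be $(Z_1,Z_2)\in\mathcal R$. Some extreme pair $\mathbf t_r=(z_1,z_2)$ has $Z_1\succeq z_1$ and $Z_2\preceq z_2$. A walk that visits a point $\succeq(s,f)$ has at least $s$ successes in its first $s+f$ trials. A walk that visits a point $\preceq(s,f)$ has at most $s$. Thus $D_1(r)\le0\le D_2(r)$.

The event $\mathcal E$ is increasing in the variables $\xi_{1j}$. We may therefore raise $p_1$ until the odds ratio equals $\psi$. It remains to prove $P(\mathcal E)\le\alpha$ in that case.

**(Step 3. An identity)** This step holds for every true odds ratio $\psi>0$. An addition to sample $k$ increases $D_k$ by $1-\xi$, where $\xi$ is the newly counted trial. A removal increases $D_k$ by $\xi$, where $\xi$ is the trial that is no longer counted. Hence $D_1$ and $D_2$ are nondecreasing, and $D$ has increments in $\{0,1\}$. Almost surely $D(r)\to\pm\infty$ as $r\to\pm\infty$. So there is a first index $R$ with $D(R)=0$.

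The key observation is that, for every $r$,
$$
\mathcal E\cap\{D(r)=0\}=\{D_1(r)\le0,\ D(r)=0\}.\tag{A.2}
$$
The right side is clearly contained in the left. Conversely, suppose that $D(r)=0$ and $D_1(r')\le0\le D_2(r')$. If $r\le r'$, then $D_1(r)\le0$. If $r\ge r'$, then $D_2(r)\ge0$, and again $D_1(r)\le0$.

Put $G=I(\mathcal E)-\alpha$ and $c_r=P\{D(r)=0\}$. By (A.2), the variable $G\,I\{D(r)=0\}$ depends only on the trials counted by $\mathbf t_r$. By (2.2), its mean is
$$
y_r=c_r\{Q(\mathbf t_r)-\alpha\}\le0 .
$$

Suppose that $\mathbf t_r$ is entered by a removal from sample $k$. Then $\{R=r\}=\{D(r)=0,\ \xi=1\}$, and $\xi$ is not counted by $\mathbf t_r$. Suppose instead that it is entered by an addition to sample $k$. Then $\{R=r\}$ is $\{D(r)=0\}$ minus its subset $\{D(r-1)=0,\ \xi=1\}$, and $\xi$ is not counted by $\mathbf t_{r-1}$. Independence gives
$$
E\{G\,I(R=r)\}=
\begin{cases}
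p_k\,y_r&\text{after a removal from sample }k,\\
y_r-p_k\,y_{r-1}&\text{after an addition to sample }k.
\end{cases}\tag{A.3}
$$

The probabilities $c_r$ decay exponentially in both tails of the chain. We may thus sum (A.3) and rearrange, obtaining
$$
P(\mathcal E)-\alpha=\sum_r w_ry_r,\tag{A.4}
$$
where the weights are as follows.

| Move into $\mathbf t_r$ | Next move is a removal | Next move is an addition to sample $l$ |
|---|---|---|
| Addition | $1$ | $1-p_l$ |
| Removal from sample $k$ | $p_k$ | $p_k-p_l$ |

If $p_1=p_2$, every weight is nonnegative, and the theorem follows for $\psi=1$. The same calculation with $G=1$ gives $\sum_rw_rc_r=1$. So in this case $P(\mathcal E)$ is exactly a weighted average of the $p$-values $Q(\mathbf t_r)$.

**(Step 4. Odds ratios above one)** Now let $p_1>p_2$. A weight is negative only when $\mathbf t_r$ is entered by a removal from sample 2 and left by an addition to sample 1. Let $\mathbf t_{r+1},\dots,\mathbf t_{r+j}$ be the maximal run of tables entered by additions to sample 1, where $1\le j\le\infty$.

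Along this run, $Q$ does not increase, and $c_{r+i}\ge p_1c_{r+i-1}$ because a success preserves $D=0$. Hence $y_{r+i}\le p_1^iy_r$. Moreover, $w_{r+i}=1-p_1$ for $1\le i<j$, and $w_{r+j}\ge1-p_2$ if $j$ is finite. With the convention $p_1^\infty=0$,
$$
\sum_{i=0}^jw_{r+i}y_{r+i}\le y_r\Big\{p_2-p_1+(1-p_1)\sum_{i=1}^{j-1}p_1^i+(1-p_2)p_1^j\Big\}=y_r\,p_2(1-p_1^j)\le0 .
$$
These groups of indices are disjoint for different $r$, and all other terms of (A.4) are nonpositive. This completes the proof. ∎

## APPENDIX B. PROOF OF THEOREM 2.2

Choose an irrational $a>0$, and put $b=\psi/a$, $p_1=a/(1+a)$ and $p_2=1/(1+b)$. The odds ratio is $\psi<1$, so $g=p_2-p_1>0$. Let $\eta=g/10$ and let $m\to\infty$. We keep the notation of Appendix A, and construct a chain in which the negative weight $p_1-p_2$ dominates.

**(Step 1. The effect of a move)** Consider tables $\mathbf t=m(a,1;1,b)+O(m^{2/3})$. All estimates in this step are uniform over them. Let $v_0=o(m)$ be the root of
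$$
(s_1+v)(f_2+v)=\psi(f_1-v)(s_2-v)
$$
at which all four factors are positive. The probabilities $q_1=(s_1+v_0)/n_1$ and $q_2=(s_2-v_0)/n_2$ have odds ratio $\psi$. So $V$ has the law of $A_1-s_1$ given $A_1+A_2=s_1+s_2$, where $A_k\sim\mathrm{Bin}(n_k,q_k)$ are independent. The conditioning value is the mean of $A_1+A_2$.

The local limit theorem then shows that $(V-v_0)/(\sigma\sqrt m)$ is asymptotically standard normal, with $\sigma^{-2}=2+1/a+1/b$. It also gives $P(V=v)\le CP(A_1=s_1+v)$ for a constant $C$, so the moments converge.

By (A.1), every move changes $Q$ by $O(m^{-1/2})$. Let $\varphi_\alpha$ be the standard normal density at its $\alpha$-quantile. Put $u=\sigma\varphi_\alpha/\sqrt m$, and define the *slack* $\gamma=(\alpha-Q)/u$. While $\gamma$ is bounded, the covariance in (A.1) is $\{1+o(1)\}mu$. Therefore:

- a removal from sample 1 raises $\gamma$ by $1+o(1)$;
- an addition to sample 1 raises $\gamma$ by $1/a+o(1)$;
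- an addition to sample 2 lowers $\gamma$ by $1+o(1)$.

Given $D=0$, a counted trial of sample $k$ is a success with probability $p_k+o(1)$, because $EV=o(m)$. An addition thus satisfies $p_kc_{r-1}=\{p_k+o(1)\}c_r$. A removal satisfies $(1-p_k)c_r=\{1-p_k+o(1)\}c_{r-1}$. In both cases $c_r/c_{r-1}\to1$.

**(Step 2. The chain)** Start with $f_1=\lfloor m+m^{2/3}\rfloor$, $s_2=\lfloor m-m^{2/3}\rfloor$ and $f_2=\lfloor bm\rfloor$. Take the smallest $s_1$ for which $Q\le\alpha$. At $s_1=\lfloor am\pm m^{3/5}\rfloor$, the root $v_0$ is of exact order $m^{3/5}$ and has sign $\mp$, so $Q$ tends to $0$ or $1$, respectively. Hence the chosen $s_1$ is $am+O(m^{3/5})$, and its slack lies in $[0,1/a+o(1)]$.

The mean of $D$ is $\mu=\sum_k\{s_k(1-p_k)-f_kp_k\}$. At the starting table it equals $-\{p_1+1-p_2+o(1)\}m^{2/3}$. Every move raises it by at least a fixed positive constant.

We use two kinds of blocks.

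- A *plain block* is a removal from sample 1 followed by an addition to sample 2. It changes $\gamma$ by $o(1)$.
- A *reset* consists of $i\ge0$ additions to sample 1, one removal from sample 1, and $j\ge1$ additions to sample 2, in this order. We choose $i$ and $j$ so that $\gamma+i/a+1-j\in(2\eta,3\eta)$.

Since $1/a$ is irrational, a reset is possible for every $\gamma\in[0,1+1/a]$, with $i$ and $j$ bounded in terms of $a$ and $\eta$.

Begin with a reset. Afterwards use a plain block if $\gamma\in[\eta,4\eta]$, and a reset otherwise. Stop after the first block that ends with $\mu\ge m^{2/3}$. This takes $O(m^{2/3})$ moves, so Step 1 applies throughout. For large $m$, the slack stays bounded and nonnegative. Every reset except the first is preceded by a run of plain blocks whose length tends to infinity uniformly. Finally, attach the two infinite tails as in Appendix A.

**(Step 3. The probability of $\mathcal E$)** We sum (A.3) block by block. Consider a plain block with initial slack $\gamma$, middle table $\mathbf t_{r-1}$ and final table $\mathbf t_r$. It contributes
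$$
y_r-g\,y_{r-1}=c_ru\{g(1+\gamma)-\gamma+o(1)\}\ge g\,c_ru/2 .
$$

A reset ending at $\mathbf t_r$ contributes at least $-C'c_ru$, where $C'$ does not depend on $m$. For any fixed $J$, each of the $J$ plain blocks preceding it has a value of $c$ equal to $\{1+o(1)\}c_r$. Taking $J>8C'/g$ shows that the resets after the first cancel at most half of the contribution of the plain blocks.

Hoeffding's inequality [11] gives $c_r\le\exp\{-2\mu^2/(n_1+n_2)\}$. At the $i$th table of either tail, $|\mu|$ is at least a constant times $m^{2/3}+i$, while $n_1+n_2=O(m+i)$. The sum of $c_r$ over both tails and the first reset is therefore $o(u)$. This also bounds their contribution, since $|E\{G\,I(R=r)\}|\le c_r$.

We have $\sum_rc_r\ge\sum_rP(R=r)=1$, and the blocks have bounded length. By the comparison of resets with plain blocks above, the sum of $c_r$ over the ends of plain blocks is bounded away from zero. Consequently $P(\mathcal E)-\alpha\ge C''u$ for some $C''>0$ and all large $m$.

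**(Step 4. The plans)** List the starting table and the final tables of the blocks as $(z_1^j,z_2^j)$, $j=0,1,\dots$. Since $D_1$ and $D_2$ are nondecreasing, $\mathcal E$ is already the union of the events $\{D_1\le0\le D_2\}$ over these tables. Let $\mathcal D_k$ consist of the points that are not coordinatewise at least any $z_k^j$. It is a monotone plan, and its exit point $Z_k$ exists almost surely.

Suppose that $D_1\le0\le D_2$ at table $j$, and write $z_1^j=(s,f)$. Then walk 1 reaches $s$ successes with at most $f$ failures. It cannot stop earlier, because the points $z_1^i$ with $i<j$ have more than $f$ failures, and those with $i\ge j$ have at least $s$ successes. From then on, it stops at the latest when it has $f$ failures. Hence $Z_1\succeq z_1^j$.

Similarly, all points $z_2^i$ have the same number of failures. Walk 2 reaches that number with no more successes than $z_2^j$, and cannot stop earlier. Hence $Z_2\preceq z_2^j$.

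By monotonicity of $Q$, the test rejects on $\mathcal E$. Its rejection probability therefore exceeds $\alpha$. ∎

## APPENDIX C. PROOF OF THEOREM 2.3

Consider one group, with common entry $p$. We show that its counts have the law of the exit point of a random monotone plan that is independent of the trials. The two groups are independent, so the theorem then follows from Theorem 2.1 by conditioning on both plans.

**(Step 1. A single stream of trials)** Continue each chain indefinitely. Let $\sigma_i$ be the first time at which score $i$ visits $x_1$, and put $\ell_i=\max(T_i-\sigma_i,0)$. Condition on these values, discard the scores with $\ell_i=0$, and number the others $1,\dots,J$. If none remains, use the empty plan.

Each visit to $x_1$ starts an excursion. Its *outcome* $\xi$ indicates whether the next pitch is $x_2$. Its *duration* $\tau\in\{1,2,\dots,\infty\}$ is the time until the next visit. By the strong Markov property, the excursions of score $i$ may be generated as independent copies of $(\xi,\tau)$. Let $\nu_{i,\xi}$ be the law of $\tau$ given $\xi$, chosen arbitrarily if that outcome has probability zero. The trials of score $i$ are its excursions up to and including the first one at which the total duration is at least $\ell_i$.

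Generate independent *cards* $(\xi,\tau_1,\dots,\tau_J)$. Here $\xi$ is Bernoulli$(p)$ and, given $\xi$, the $\tau_i\sim\nu_{i,\xi}$ are independent. Deal cards to score 1 until it is complete, then to score 2, and so on. Score $i$ reads only $\xi$ and $\tau_i$. Completion times are stopping times, so the outcomes of the cards dealt have the law of the observed trials.

**(Step 2. Deleting a card)** Put $C_0=0$ and $C_i=\ell_1+\dots+\ell_i$. Record progress by a pointer that starts at $0$. A card moves a pointer $w\in[C_{i-1},C_i)$ to $\min(w+\tau_i,C_i)$, and leaves $C_J$ fixed. Sampling ends when the pointer reaches $C_J$.

The map defined by each card is nondecreasing in $w$ and never moves the pointer backwards. Therefore, deleting a card from a finite sequence cannot increase the final pointer.

Arrange $s$ successes and $f$ failures in uniformly random order, and attach durations as above. Let $\rho(s,f)$ be the probability that the final pointer is below $C_J$. Deleting a uniformly chosen success from such a sequence for $(s+1,f)$ gives one for $(s,f)$. Hence $\rho(s+1,f)\le\rho(s,f)$, and likewise $\rho(s,f+1)\le\rho(s,f)$. Also, $\rho(s,f)=0$ when $s+f\ge C_J$.

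**(Step 3. The plan)** Let $U$ be an independent uniform variable on $(0,1)$. Then $\mathcal D=\{(s,f):\rho(s,f)>U\}$ is a finite monotone plan. Both for the cards and for this plan, the probability of visiting $(s,f)$ and continuing is
$$
\beta(s,f)=\rho(s,f)\binom{s+f}{s}p^s(1-p)^f .
$$
In both schemes, the next outcome is independent of the past. The probability of stopping at $(s,f)$ is thus
$$
I(s=f=0)+p\,\beta(s-1,f)+(1-p)\,\beta(s,f-1)-\beta(s,f),
$$
where $\beta=0$ at negative arguments. The two exit laws coincide. ∎

## APPENDIX D. PROOF OF THEOREM 2.4

**(Part a)** For a pair outside $\mathcal C_0$, all scores have the same entry. By Theorem 2.3, each of its $2K$ $p$-values is valid. A union bound over at most $M_1^2$ pairs proves the claim.

**(Part b)** The assumptions imply $L\to\infty$. By part (a), it suffices to show that a fixed pair in $\mathcal C_0$ is selected with probability tending to one. Let $\delta>0$ be the range of $\omega_{x_1x_2,k}$ over $k$. Let $c>0$ be the smallest initial or transition probability for pitch. Write $N_k$ for the number of trials in class $k$, $\widehat\omega_k$ for their success proportion, and $\widetilde\omega$ for the pooled proportion.

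Given the past, each position carries $x_1$ with probability at least $c$. So $N_k\ge cL/2$ for all $k$, with probability tending to one. By Appendix C, the trials of class $k$ form an initial segment of a Bernoulli sequence. The strong law of large numbers then gives $\widehat\omega_k\to\omega_{x_1x_2,k}$ in probability.

With probability tending to one, the range of the $\widehat\omega_k$ is therefore at least $\delta/2$. In that case some $k$ has $|\widehat\omega_k-\widetilde\omega|\ge\delta/4$. By [11, Section 6], the success proportion in $N$ draws without replacement deviates from its mean by at least $z$, in a given direction, with probability at most $e^{-2Nz^2}$. Hence one of the two $p$-values for class $k$ is at most $\exp(-cL\delta^2/16)$. Since $\log(1/\alpha)=o(L)$, this is eventually below $\alpha/(2KM_1^2)$. ∎
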